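\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\BB}{\mathcal B}
\newcommand{\gh}{\widehat g_n}
\newcommand{\ii}{\mathrm{int}}
\newcommand{\Op}{\mathcal O_p}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp Noise Thresholds for the Nonparametric MLE\\ under Laplace Noise in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Laplace mechanism for local differential privacy adds independent noise of scale $b$ to each coordinate of a bounded record. We determine how fast $b=b_n$ may grow with the sample size if the distribution of the records is to be recovered in the 1-Wasserstein distance. In one dimension, Xiong, Ju and Rao proved that the nonparametric maximum likelihood estimator (NPMLE) succeeds when $b_n=o(n^{3/16}/\sqrt{\log n})$, and that every estimator fails when $b_n\gtrsim\sqrt n$. We show that in dimension $d$ recovery is possible if and only if $b_n=o(n^{1/(3d)})$, and we find the minimax rate. For $d=1$ the NPMLE is minimax up to a universal constant, at every sample size and noise level. For $d\ge2$ it is uniformly consistent if and only if $b_n=o(n^{4/(15d-5)})$. In every dimension above one, maximum likelihood therefore fails on a polynomial range of noise scales where a minimum distance estimator succeeds.
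\end{abstract}

\section{Introduction}

\paragraph{Motivation.} Under local differential privacy (LDP), each individual randomizes a record before anyone else sees it~\cite{DJW}. For a record $\theta_i\in[-a,a]^d$, the simplest way to do so is to report
\[
X_i=\theta_i+Z_i,
\]
where $Z_i$ has independent Laplace coordinates of scale $b$. Each coordinate then has privacy budget $\epsilon=2a/b$~\cite{DMNS}. An analyst who wants the distribution $g_0$ of the records must undo a convolution, and the nonparametric maximum likelihood estimator (NPMLE) does this with no tuning parameter. One would like to know how much noise a sample of size $n$ can tolerate, and whether the NPMLE tolerates as much as the best estimator.

Xiong, Ju and Rao~\cite{XJR} took up these questions for $d=1$. For fixed $a$ and nondecreasing $b_n$, they bounded the 1-Wasserstein error of the NPMLE by $\Op(b_nn^{-3/16}\sqrt{\log n})$, and they ruled out consistent estimation when $b_n\gtrsim\sqrt n$. They left open both the range between these scales and the case $d\ge2$.

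\paragraph{Our contributions.} We find the exact thresholds in every dimension. For fixed $a$ and $b_n$ bounded away from zero, the conditions for uniform consistency are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
& Some estimator & The NPMLE\\ \hline
$d=1$, from \cite{XJR} & only if $b_n=o(n^{1/2})$ & if $b_n=o(n^{3/16}/\sqrt{\log n})$\\
$d=1$ & iff $b_n=o(n^{1/3})$ & iff $b_n=o(n^{1/3})$\\
$d\ge2$ & iff $b_n=o(n^{1/(3d)})$ & iff $b_n=o(n^{4/(15d-5)})$\\ \hline
\end{tabular}
\end{center}
For bounded $\epsilon$, the minimax risk is of order $a\min\{1,(n\epsilon^{3d})^{-1/(5d)}\}$. For $d=1$ we need no restriction on $n$, $a$ or $b$: the minimax risk and the maximal risk of the NPMLE are both within universal constants of
\[
a\min\bigl\{1,\ n^{-1/2}+\bigl(n\epsilon^3(1+\epsilon)\bigr)^{-1/5}\bigr\}.
\]

Our main result is the last entry of the table. In the plane, for example, the NPMLE breaks down at $b_n\asymp n^{4/25}$, whereas recovery remains possible up to $n^{1/6}$. The cause is overfitting. The data carry information about the regression of one latent coordinate on another, with effective sample size $n\epsilon^5$. Fitting the noise in this regression raises the log-likelihood by about $(n\epsilon^5)^{1/5}$, but only some joint distributions are flexible enough to fit it. A macroscopic change of the joint distribution can cost as little as $n\epsilon^{3d}$. The NPMLE fails once the gain is comparable to the cost. The one-dimensional marginals produce an even larger gain, and the main step of the proof is to show that this larger gain is harmless.

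\paragraph{Related work.} The closest work is~\cite{XJR}. At a fixed noise scale, the Hellinger rate $n^{-3/8}$ used there goes back to Scricciolo~\cite{S18}, with a Bayesian counterpart in~\cite{GV}. Dedecker, Fischer and Michel~\cite{DFM} identified $1/5$ as the minimax Wasserstein exponent for $d=1$ and fixed $b$, using a kernel estimator. Rousseau and Scricciolo~\cite{RS} developed the inversion inequalities on which~\cite{XJR} builds. Their multivariate results pass through the max-sliced distance. We do not use those results and work with $W_1$ itself, for which the fixed-noise exponent turns out to be $1/(5d)$. The recent paper~\cite{S26} treats multivariate distribution functions at fixed noise and obtains Wasserstein rates for product densities. Durot and Mukherjee~\cite{DM} track the noise scale in Wasserstein deconvolution, for supersmooth errors of bounded or vanishing scale.

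When each coordinate may be privatized by an arbitrary mechanism, Amorino and Gloter~\cite{AG} show that the effective sample size for the joint law is $n\epsilon^{2d}$. Adding Laplace noise to the raw coordinates reduces this to $n\epsilon^{3d}$. Maximum likelihood and least squares are known to be suboptimal over some large classes~\cite{BM} and some convex sets~\cite{Ch}. Our comparison of a noise gain with a quadratic cost follows the viewpoint of~\cite{Ch}.

Several of our tools come from elsewhere. The one-dimensional analysis uses the entropy of convex functions~\cite{Br} and an analogue of the knot identities of shape-constrained estimation~\cite{GJW,DR}. Our treatment of the marginals uses Strassen's theorem~\cite{St} and the device of cutting potentials from~\cite{CW}.

\paragraph{Organization of the paper.} Section~\ref{sec:model} sets up the model. Section~\ref{sec:structure} gives two structural results, and Section~\ref{sec:deconv} gives deconvolution inequalities. Section~\ref{sec:rate} contains the rates and their converses. Section~\ref{sec:conclusion} lists what remains open. Longer proofs are in the appendices.

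\section{Model and preliminaries}\label{sec:model}

The $\theta_i$ are i.i.d.\ from $g_0$ and independent of the i.i.d.\ noise vectors $Z_i$. We map $[-a,a]^d$ affinely onto $[0,1]^d$. This divides Wasserstein distances by $2a$, and each noise coordinate then has density $f(z)=\frac\epsilon2e^{-\epsilon|z|}$. From now on $g_0\in\PP([0,1]^d)$, and the symbols $a,b$ enter only through $\epsilon=2a/b$. Put $m_g=g*f^{\otimes d}$. An NPMLE is any measurable choice of
\[
\gh\in\operatorname*{argmax}_{g\in\PP([0,1]^d)}\ell_n(g),\qquad \ell_n(g):=\sum_{i=1}^n\log m_g(X_i).
\]
All our results hold for every such choice. The maximal risk of an estimator $g_n^\star$ and the minimax risk are
\[
R_n(g_n^\star):=\sup_{g_0}\E\,W_1(g_n^\star,g_0),\qquad R_n^*:=\inf_{g_n^\star}R_n(g_n^\star).
\]
The estimator is \emph{uniformly consistent} if $R_n(g_n^\star)\to0$. Constants in $\lesssim$, $\asymp$ and $\mathcal O$ depend only on $d$, and also on $\bar\epsilon$ in statements that assume $\epsilon\le\bar\epsilon$.

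Let $Y_i$ be the coordinatewise projection of $X_i$ onto $[0,1]^d$. The likelihoods of $X_i$ and $Y_i$ differ by a factor free of $\theta_i$, so the $Y_i$ are sufficient and give the same NPMLE. On $[0,1]$ define
\[
\mu:=\frac{\delta_0+\delta_1+\epsilon\,\mathrm{Leb}}{2+\epsilon},\qquad k(y,\theta):=(1+\epsilon/2)e^{-\epsilon|y-\theta|}.
\]
Then $e^{-\epsilon}\le k\le e^\epsilon$, and $k$ integrates to one against $\mu$ in each argument. With respect to $\mu^{\otimes d}$, the density of $Y_i$ is $p_{g_0}$, where
\[
p_g(y):=\int\prod_jk(y_j,\theta_j)\,g(\mathrm d\theta).
\]
We use this notation for signed measures and in any dimension. Unadorned norms and inner products are those of $L^2(\mu^{\otimes d})$.

Write $g^j$ for the $j$th marginal of $g$. Expanding the product around $1$ gives the orthogonal decomposition
\begin{equation}\label{eq:anova}
p_g(y)=1+\sum_{j}\{p_{g^j}(y_j)-1\}+p_g^\ii(y),\qquad
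p_g^\ii(y):=\sum_{|S|\ge2}\int\prod_{j\in S}\{k(y_j,\theta_j)-1\}\,g(\mathrm d\theta).
\end{equation}
We call $p_g^\ii$ the interaction part, and set
\[
\Delta_g:=p_g-p_{g_0},\qquad \Delta_g^j:=p_{g^j}-p_{g_0^j},\qquad \Delta_g^\ii:=p_g^\ii-p_{g_0}^\ii.
\]

Suppose that $U$ is Lipschitz on $\mathbb R$, vanishes outside $(0,1)$, and has a derivative of bounded variation. Two integrations by parts give
\begin{equation}\label{eq:green}
\int k(y,\theta)\,U''(\mathrm d\theta)=\epsilon^2\int k(y,\theta)U(\theta)\dd\theta-\epsilon(2+\epsilon)U(y).
\end{equation}
This identity yields the perturbations used in all our lower bounds. Let $\Lambda:=\epsilon^3(1+\epsilon)$. Fix a nonzero smooth function $B$ with compact support in $(0,1)$, such that $\int B=0$ and $\|B\|_\infty+\|B''\|_\infty\le1$. For an interval $I=[x,x+w]\subset[0,1]$, let $B_I:=B((\cdot-x)/w)$ and $\varrho_I:=w^2(\epsilon^2B_I-B_I'')$.

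\begin{lemma}[Perturbations]\label{lem:pert}
(i) If $\epsilon w\le1$, then $|\varrho_I|\le1$, $\int\varrho_I=0$, $p_{\varrho_I}=\epsilon(2+\epsilon)w^2B_I$ and $\|p_{\varrho_I}\|^2\asymp\Lambda w^5$.

(ii) Let $\epsilon\le\bar\epsilon$, and partition $[0,1]$ into intervals of length $w$. Suppose that on each interval the signed measure $\omega$ annihilates affine functions and has total variation at most $2w$. Then $\|p_\omega\|\lesssim\epsilon^{3/2}w^2$.
\end{lemma}

\begin{proof}
For (i), apply \eqref{eq:green} to $B_I$. For (ii), apply it to $U(y)=\int(y-\theta)_+\,\omega(\mathrm d\theta)$. This function is bounded by $2w^2$ and vanishes outside $(0,1)$, a set of $\mu$-measure at most $\epsilon$.
\end{proof}

We will often use the following example. Let
\begin{equation}\label{eq:nu}
\nu:=\tfrac14\delta_0+\tfrac12\delta_{1/2}+\tfrac14\delta_1,\qquad \chi(\theta):=8(\theta-\tfrac12)^2-1 .
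\end{equation}
Then $\chi(0)=\chi(1)=1$ and $\chi(\frac12)=-1$, and part (ii) with $w=1$ gives $\|p_{\chi\nu}\|\lesssim\epsilon^{3/2}$.

\section{Structure of the NPMLE and of Laplace mixtures}\label{sec:structure}

Both results of this section are deterministic. They are proved in Appendix~\ref{app:structure}.

\subsection{The fitted distribution function}

For $d=1$, let $M_g$ be the distribution function of $m_g$, and let $F_n$ be the empirical distribution function of the $X_i$. The fitted distribution function agrees with $F_n$, up to one jump, at every interior atom of the NPMLE. Errors in the fitted density therefore cannot accumulate over long distances, which matters when the noise is small.

\begin{proposition}[Fitted distribution function]\label{prop:anchor}
Let $d=1$ and $\epsilon>0$. For every $T\ge0$,
\[
\int_0^1|M_{\gh}-M_{g_0}|\le\|F_n-M_{g_0}\|_\infty+\epsilon^{-1}\bigl(4T\|m_{\gh}-m_{g_0}\|_1+e^{-T}\bigr).
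\]
\end{proposition}

\subsection{Replacement of marginals}

For $d\ge2$ we compare the NPMLE with a distribution that has nearly the same marginals and nearly prescribed interactions. Part (i) below truncates a marginal, and part (ii) installs the truncated marginals in a given joint distribution.

\begin{proposition}[Replacement of marginals]\label{prop:replace}
Let $\epsilon\le\bar\epsilon$ and $\tau>0$.

(i) Let $g,g'\in\PP([0,1])$ and $u:=(p_{g'}-p_g-\tau)_+$. Then $p_{g'}-u+\int u\dd\mu=p_{\tilde g}$ for some $\tilde g\in\PP([0,1])$.

(ii) Let $g\in\PP([0,1]^d)$, and let $\tilde g^1,\dots,\tilde g^d\in\PP([0,1])$ satisfy $p_{\tilde g^j}\le p_{g^j}+\tau$ and $\|p_{\tilde g^j}-p_{g^j}\|\le\tau$. Then some $\tilde g\in\PP([0,1]^d)$ with these marginals satisfies $\|p_{\tilde g}^\ii-p_g^\ii\|\lesssim\epsilon\tau$.
\end{proposition}

\section{Deconvolution inequalities}\label{sec:deconv}

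We now pass from the observed density to the latent distribution. Proofs are in Appendix~\ref{app:deconv}. The first inequality differs from \cite[Theorem~4.7]{XJR} in two ways: it has no logarithm, and its last term involves the density error only on $[0,1]$.

\begin{theorem}[One-dimensional deconvolution inequality]\label{thm:inv1}
Let $d=1$ and $\epsilon>0$. For all $g,g_0\in\PP([0,1])$ and $h\in(0,1]$,
\[
W_1(g,g_0)\lesssim h+\int_0^1|M_g-M_{g_0}|+\frac1{\epsilon^2h}\int_0^1|m_g-m_{g_0}|.
\]
Moreover, $W_1(g,g_0)\le2/\epsilon+\int_0^1|M_g-M_{g_0}|$.
\end{theorem}

In general dimension we use test functions. For $\phi\in C^2[0,1]$ define
\[
\phi^\sharp:=\phi-\epsilon^{-2}\phi''\ \text{ on }(0,1),\qquad
\phi^\sharp(0):=\phi(0)-\phi'(0)/\epsilon,\qquad \phi^\sharp(1):=\phi(1)+\phi'(1)/\epsilon.
\]
This is the classical inversion formula for Laplace noise (see, e.g., \cite{SC}), adapted to the projected sample. For $\phi=\bigotimes_j\phi_j$ put $\phi^\sharp:=\bigotimes_j\phi_j^\sharp$.

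\begin{lemma}[Test functions]\label{lem:test}
(i) For such $\phi$ we have $\int\phi\dd g=\langle\phi^\sharp,p_g\rangle$. If all $|\phi_j|\le1$, then
\[
\Bigl|\int\phi\dd(g-g_0)\Bigr|\le\sum_j\|\phi_j^\sharp\|\,\|\Delta_g^j\|+\|\Delta_g^\ii\|\prod_j\|\phi_j^\sharp\|.
\]
(ii) Let $\epsilon\le\bar\epsilon$. There are families $\Phi_l$, $l\ge0$, of $\mathcal O(2^{ld})$ such functions with $\bigl\|\sum_{\phi\in\Phi_l}|\phi^\sharp|\bigr\|\lesssim(\epsilon^{-3/2}4^l)^d$ and, for all $g,g_0$ and integers $J\ge0$,
\begin{equation}\label{eq:multi}
W_1(g,g_0)\lesssim2^{-J}+\sum_{l=0}^J2^{-l}\sum_{\phi\in\Phi_l}\Bigl|\int\phi\dd(g-g_0)\Bigr|.
\end{equation}
\end{lemma}

\begin{theorem}[Multivariate deconvolution inequality]\label{thm:invd}
Let $d\ge1$ and $\epsilon\le\bar\epsilon$. For all $g,g_0\in\PP([0,1]^d)$,
\[
W_1(g,g_0)\lesssim\Bigl(\epsilon^{-3}\sum_j\|\Delta_g^j\|^2\Bigr)^{1/4}+\bigl(\epsilon^{-3d}\|\Delta_g^\ii\|^2\bigr)^{1/(4d)}.
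\]
\end{theorem}

\section{Rate of convergence of the NPMLE}\label{sec:rate}

\subsection{One dimension}

Let $H^2(p,q):=\frac12\int(\sqrt p-\sqrt q)^2$. For fixed $\epsilon$, the next bound improves the Hellinger rate $n^{-3/8}$ of \cite[Theorem~5.1]{XJR} to $n^{-2/5}$. It also removes the exponential dependence on $\epsilon$ and becomes smaller as the noise grows. Its proof is in Appendix~\ref{app:hell}.

\begin{theorem}[Hellinger rate]\label{thm:hell}
Let $d=1$. For all $n\ge1$, $\epsilon>0$ and $g_0$, we have $\E H^2(m_{\gh},m_{g_0})\lesssim\{1+(n\Lambda)^{1/5}\}/n$.
\end{theorem}

\begin{corollary}[Rate for the latent distribution]\label{cor:one}
Let $d=1$. For all $n\ge1$ and $\epsilon>0$,
\[
R_n(\gh)\lesssim\min\{1,\ n^{-1/2}+(n\Lambda)^{-1/5}\}.
\]
\end{corollary}

\begin{proof}
Let $h:=(n\Lambda)^{-1/5}$ and $v:=m_{\gh}-m_{g_0}$. Since $W_1\le1$, we may assume $h<1$. Recall that $\E\|F_n-M_{g_0}\|_\infty\lesssim n^{-1/2}$. If $\epsilon h\ge1$, the claim follows from the second bound of Theorem~\ref{thm:inv1} and Proposition~\ref{prop:anchor} with $T=0$.

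Let $\epsilon h<1$. Theorem~\ref{thm:hell} gives $\E H^2\lesssim\Lambda h^4$. Since $\int_0^1m_g\le\min(1,\epsilon)$ for every $g$, the Cauchy--Schwarz inequality gives
\[
\E\|v\|_1\lesssim\Lambda^{1/2}h^2,\qquad \E\int_0^1|v|\lesssim\epsilon^2h^2.
\]
By Theorem~\ref{thm:inv1}, it remains to bound $\E\int_0^1|M_{\gh}-M_{g_0}|$. If $\epsilon\le1$, this is at most $\E\|v\|_1\lesssim h$. If $\epsilon>1$, Proposition~\ref{prop:anchor} with $T=\log(1/(\epsilon h))$ bounds it by a multiple of $n^{-1/2}+h(T\epsilon h+1)\lesssim n^{-1/2}+h$.
\end{proof}

\subsection{Several dimensions}

In this subsection $d\ge2$ and $\epsilon=\epsilon_n\le\bar\epsilon$. The true distribution may depend on $n$, so all stochastic orders are uniform in $g_0$. The letter $L$ denotes a factor $C(\log n)^{c}$ with $c=c(d)$, which may change between occurrences. Define
\[
N_1:=(n\epsilon^3)^{1/5},\qquad N_2:=(n\epsilon^5)^{1/5}=\epsilon^{2/5}N_1,
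\]
and the quadratic approximation to the log-likelihood ratio,
\[
\Gamma(v):=S_n(v)-\frac n2\|v\|^2,\qquad S_n(v):=\sum_{i=1}^n\{v(Y_i)-\E v(Y_i)\}.
\]
For a sufficiently large constant $K=K(d)$, we consider the high-privacy condition
\begin{equation}\label{eq:H}
\epsilon\le(\log n)^{-K}.
\end{equation}
The next proposition, proved in Appendix~\ref{app:oracle}, shows that under \eqref{eq:H} the interaction part of the NPMLE is governed by $N_2$ and not by the larger quantity $N_1$. It is used for both directions of the threshold.

\begin{proposition}[Likelihood control of the interactions]\label{prop:oracle}
Assume $n\epsilon^{3d}\ge1$.

(i) With probability tending to one, $n\|\Delta_{\gh}\|^2\le LN_1$.

(ii) Assume also \eqref{eq:H}. Let $g^*$ be a possibly data-dependent distribution with the same marginals as $g_0$ and with $n\|\Delta_{g^*}\|^2=\Op(N_2)$. Then
\[
\Gamma(\Delta_{\gh}^\ii)\ge\Gamma(\Delta_{g^*})-o_p(N_2).
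\]
Moreover, $n\|\Delta_{\gh}^\ii\|^2=\Op(N_2)$.
\end{proposition}

\begin{theorem}[Rate in several dimensions]\label{thm:rated}
Let $d\ge2$ and $r_n:=(n^{4/5}\epsilon^{3d-1})^{-1/(4d)}$. Then $W_1(\gh,g_0)=\Op(Lr_n)$. Under \eqref{eq:H}, $W_1(\gh,g_0)=\Op(r_n)$.
\end{theorem}

\begin{proof}
If $n\epsilon^{3d}<1$, then $r_n\ge1$ and there is nothing to prove. Otherwise we apply Theorem~\ref{thm:invd} and Proposition~\ref{prop:oracle}, noting that $r_n^{4d}=N_2/(n\epsilon^{3d})$. The marginal term is $\Op(L/N_1)$. This is $o_p(r_n)$, because $r_n\gtrsim N_2^{-1/d}\gtrsim N_1^{-1/2}$ and $N_1\ge n^{1/10}$. The interaction term is $\Op(r_n)$ under \eqref{eq:H}. If \eqref{eq:H} fails, then $N_1\le LN_2$, and part (i) of the proposition gives $\Op(Lr_n)$.
\end{proof}

The condition $r_n\to0$ is also necessary for the NPMLE. The proof is in Appendix~\ref{app:fail}.

\begin{theorem}[Inconsistency of the NPMLE]\label{thm:fail}
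Let $d\ge2$, and suppose that $n^{4/5}\epsilon_n^{3d-1}$ does not tend to infinity. Then $\gh$ is not uniformly consistent. If $d=2$, there is a single $g_0$, not depending on $n$, at which $\gh$ is inconsistent.
\end{theorem}

\subsection{Comparison with arbitrary estimators}

The next result is proved in Appendix~\ref{app:minimax}, independently of Theorem~\ref{thm:fail}.

\begin{theorem}[Minimax risk]\label{thm:minimax}
(i) If $d=1$, then $R_n^*\asymp R_n(\gh)\asymp\min\{1,n^{-1/2}+(n\Lambda)^{-1/5}\}$ for all $n\ge1$ and $\epsilon>0$.

(ii) If $d\ge1$ and $\epsilon\le\bar\epsilon$, then $R_n^*\asymp\min\{1,(n\epsilon^{3d})^{-1/(5d)}\}$.

(iii) If $n\epsilon_n^{3d}$ does not tend to infinity, then no estimator is consistent at both of the fixed distributions $g_\pm:=\{1\pm\prod_j\chi(\theta_j)\}\,\nu^{\otimes d}$.
\end{theorem}

\begin{corollary}[Sharp growth conditions on the noise scale]\label{cor:main}
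Fix $a>0$ and $d\ge1$, and let $\inf_nb_n>0$. A uniformly consistent estimator exists if and only if $b_n=o(n^{1/(3d)})$. The NPMLE is uniformly consistent if and only if
\[
b_n=o(n^{1/3})\quad\text{when }d=1,\qquad b_n=o\bigl(n^{4/(15d-5)}\bigr)\quad\text{when }d\ge2.
\]
\end{corollary}

\begin{proof}
Put $\epsilon_n=2a/b_n$. The first claim and the case $d=1$ follow from Theorem~\ref{thm:minimax}. For $d\ge2$ the stated condition is $r_n\to0$, which is necessary by Theorem~\ref{thm:fail}. It is sufficient by Theorem~\ref{thm:rated}, since $W_1$ is bounded and $Lr_n\to0$ along the indices where \eqref{eq:H} fails.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With bounded $\epsilon$, coordinatewise Laplace noise leaves an effective sample size of $n\epsilon^{3d}$ for the joint distribution. The NPMLE makes full use of it in one dimension. In higher dimensions it is uniformly consistent exactly when $n\epsilon^{3d}$ dominates the overfitting gain $(n\epsilon^5)^{1/5}$.

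Three questions are not settled here. For $d\ge2$ we determine when the maximal risk of the NPMLE tends to zero, but we do not show that the rate $r_n$ is exact below the threshold. For $d\ge3$ the distribution at which the NPMLE fails depends on $n$, and we do not know whether a fixed one would do. Finally, our multivariate upper bounds do not cover vanishing noise.

\appendix

\section{Proofs for Section~\ref{sec:structure}}\label{app:structure}

\begin{proof}[Proof of Proposition~\ref{prop:anchor}]
Write $\widehat m$ and $\widehat M$ for the fitted density and distribution function, and $\widehat G$ for the distribution function of $\gh$. The first-order conditions (\cite{Li}; \cite[Lemma~3.1]{XJR}) state that $D(x):=n^{-1}\sum_if(X_i-x)/\widehat m(X_i)$ is at most $1$ on $[0,1]$, with equality on the support of $\gh$.

Fix $x\in[0,1]$. Split $D(x)=\alpha_-+\alpha_+$ according to whether $X_i\le x$ or $X_i>x$. Split $\int e^{-\epsilon|x-\theta|}\gh(\mathrm d\theta)=A_-+A_+$ according to whether $\theta\le x$ or $\theta>x$. Thus $A_-+A_+=2\widehat m(x)/\epsilon$. The measure
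\[
\pi(\mathrm d\theta,\mathrm dz):=\frac{f(z-\theta)}{\widehat m(z)}\,\gh(\mathrm d\theta)F_n(\mathrm dz)
\]
has marginals $\gh$ and $F_n$. Therefore
\[
\widehat G(x)-F_n(x)=\pi(\theta\le x<z)-\pi(z\le x<\theta)=A_-\alpha_+-A_+\alpha_-.
\]
The same computation for $f(z-\theta)\gh(\mathrm d\theta)\dd z$ gives $\widehat G(x)-\widehat M(x)=(A_--A_+)/2$. Subtracting,
\begin{equation}\label{eq:anchor}
\widehat M(x)-F_n(x)=A_-(\alpha_+-\tfrac12)-A_+(\alpha_--\tfrac12).
\end{equation}
Since $\alpha_\pm\in[0,1]$, we obtain $|\widehat M-F_n|\le\widehat m/\epsilon$ on $[0,1]$.

If $x\in(0,1)$ is a support point, then $\alpha_-+\alpha_+=1$, and the right derivative $\epsilon(\alpha_+-\alpha_-)$ of $D$ is nonpositive. Hence \eqref{eq:anchor} gives $\widehat M(x)\le F_n(x)$. By reflection, $\widehat M(x)\ge F_n(x-)$. At such points, $|\widehat M-M_{g_0}|\le s:=\|F_n-M_{g_0}\|_\infty$.

Let $r:=T/\epsilon$ and $v:=\widehat m-m_{g_0}$. For $x\in[0,1]$ we now have
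\[
|\widehat M(x)-M_{g_0}(x)|\le
\begin{cases}
\|v\|_1&\text{if $x$ is within $r$ of $\{0,1\}$,}\\
s+\int_{x-r}^{x+r}|v|&\text{if $x$ is within $r$ of a support point in $(0,1)$,}\\
s+\widehat m(x)/\epsilon&\text{otherwise.}
\end{cases}
\]
Points of the third kind are farther than $r$ from the support of $\gh$, so their total $\widehat m$-mass is at most $e^{-T}$. Integrating over $x$ proves the claim.
\end{proof}

We use Strassen's theorem~\cite{St} in the following form. Let $\alpha,\beta$ be finite measures of equal mass on a compact interval, with $\int\varphi\dd\beta\le\int\varphi\dd\alpha$ for all continuous nondecreasing concave $\varphi$. Then $\beta=\alpha R$ for a Markov kernel $R$ satisfying $\int x'R(x,\mathrm dx')\le x$.

\begin{proof}[Proof of Proposition~\ref{prop:replace}]
For a finite nonnegative measure $\gamma$ on $[0,1]$, let $\gamma^\circ$ be the image of $e^{-\epsilon\theta}\gamma(\mathrm d\theta)$ under $\theta\mapsto e^{2\epsilon\theta}$. Put $V_\gamma(z):=\int\min(z,x)\,\gamma^\circ(\mathrm dx)$ for $z\ge0$. Then
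\begin{equation}\label{eq:pot}
p_\gamma(y)=(1+\epsilon/2)e^{-\epsilon y}V_\gamma(e^{2\epsilon y}).
\end{equation}
The functions $V_\gamma$ are exactly the concave functions that vanish at $0$, are linear on $[0,1]$, and are constant on $[e^{2\epsilon},\infty)$.

(i) This class is closed under minima. Since $p_\mu=1$, we get $p_{g'}-u=\min(p_{g'},p_{g+\tau\mu})=p_\gamma$ for some $\gamma\ge0$. Its mass is $\int p_\gamma\dd\mu=1-\int u\dd\mu$. Take $\tilde g:=\gamma+(\int u\dd\mu)\mu$.

(ii) Fix $j$ and let $\gamma:=g^j+\tau\mu$. By \eqref{eq:pot}, $V_{\tilde g^j}\le V_\gamma$ on $[1,e^{2\epsilon}]$, and hence on $[0,\infty)$. Evaluating at $1$ shows that $(\tilde g^j)^\circ$ has no more mass than $\gamma^\circ$. Add an atom at $0$ to the former to equalize the masses. Every continuous nondecreasing concave function on $[0,e^{2\epsilon}]$ is a uniform limit of constants plus positive combinations of the functions $\min(z,\cdot)$. Strassen's theorem therefore gives a kernel $R$ that carries $\gamma^\circ$ to the augmented measure. After changing $R$ on a null set, we may assume that it charges only $\{0\}\cup[1,e^{2\epsilon}]$.

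Define a kernel on $[0,1]$ by
\[
Q_0\varphi(\theta):=e^{-\epsilon\theta}\int_{[1,e^{2\epsilon}]}\sqrt{x}\;\varphi\Bigl(\frac{\log x}{2\epsilon}\Bigr)R(e^{2\epsilon\theta},\mathrm dx).
\]
Then $\gamma Q_0=\tilde g^j$. Write $k_y:=k(y,\cdot)$. Jensen's inequality for $\min(e^{2\epsilon y},\cdot)$ gives $Q_0k_y\le k_y$. Integrating in $y$ against $\mu$ shows that $q:=1-Q_01\ge0$. Comparing masses gives $\int q\dd g^j\le\int q\dd\gamma=\tau$.

The measure $\tilde g^j-g^jQ_0=\tau\mu Q_0$ is nonnegative and has mass $\int q\dd g^j$. Write it as $(\int q\dd g^j)\rho$ with $\rho$ a probability measure. Then $Q_j(\theta,\cdot):=Q_0(\theta,\cdot)+q(\theta)\rho$ is a Markov kernel with $g^jQ_j=\tilde g^j$ and $Q_jk_y-k_y\le e^\epsilon q$. The identity $|x|=2x_+-x$ gives
\[
\int|Q_jk_y-k_y|\dd g^j\le2e^\epsilon\tau+|p_{\tilde g^j}(y)-p_{g^j}(y)|.
\]
Let $\tilde g:=g(Q_1\otimes\dots\otimes Q_d)$. Passing from $g$ to $\tilde g$ in \eqref{eq:anova} replaces each $k_{y_j}$ by $Q_jk_{y_j}$. Each product in $p_g^\ii$ has at least two factors, and every factor is $\mathcal O(\epsilon)$ before and after replacement. Replacing one factor at a time yields
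\[
|p_{\tilde g}^\ii(y)-p_g^\ii(y)|\lesssim\epsilon\sum_j\bigl\{\tau+|p_{\tilde g^j}(y_j)-p_{g^j}(y_j)|\bigr\}.
\]
Taking norms completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:deconv}}\label{app:deconv}

\begin{proof}[Proof of Theorem~\ref{thm:inv1}]
As measures, $m_g''=\epsilon^2(m_g-g)$. The distribution function of $g$ therefore equals $M_g-\epsilon^{-2}m_g'$ almost everywhere. With $v:=m_g-m_{g_0}$,
\[
W_1(g,g_0)\le\int_0^1|M_g-M_{g_0}|+\epsilon^{-2}\int_0^1|v'|.
\]
The second claim follows from $|m_g'|\le\epsilon m_g$.

For the first, split $[0,1]$ into intervals $I$ of length $w:=1/\lceil1/h\rceil$. Choose $x_1$ in the first third of $I$ and $x_2$ in the last third with $|v(x_1)|+|v(x_2)|\le3w^{-1}\int_I|v|$. The average of $v'$ over $[x_1,x_2]$ is at most $9w^{-2}\int_I|v|$ in absolute value. On the interior $I^\circ$, the function $v'$ differs from this average by at most $|v''|(I^\circ)$. Hence $\int_I|v'|\le9w^{-1}\int_I|v|+w|v''|(I^\circ)$. Sum over $I$ and use $|v''|(\mathbb R)\le4\epsilon^2$.
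\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
(i) In one dimension, two integrations by parts give
\[
\epsilon\int_0^1(\phi-\epsilon^{-2}\phi'')(y)e^{-\epsilon|y-\theta|}\dd y=2\phi(\theta)-\phi^\sharp(0)e^{-\epsilon\theta}-\phi^\sharp(1)e^{-\epsilon(1-\theta)}.
\]
This says that $\langle\phi^\sharp,k(\cdot,\theta)\rangle=\phi(\theta)$. Taking products and integrating against $g$ gives the identity. The choice $g=\mu$ shows that $\int\phi_j^\sharp\dd\mu=\int\phi_j\dd\mu$. By \eqref{eq:anova},
\begin{equation}\label{eq:split}
\int\phi\dd(g-g_0)=\sum_j\langle\phi_j^\sharp,\Delta_g^j\rangle\prod_{r\ne j}\int\phi_r\dd\mu+\langle\phi^\sharp,\Delta_g^\ii\rangle,
\end{equation}
and the inequality follows.

(ii) This is a smooth version of the usual dyadic bound on $W_1$; see, e.g., \cite{WB}. Fix a smooth $\vartheta\ge0$ supported in $[-1,1]$ whose integer translates sum to one. Put $\vartheta_{l,i}(x):=\vartheta(2^lx-i)$ for $0\le i\le2^l$. For $d=1$, let $\Phi_0:=\{\vartheta_{0,0},\vartheta_{0,1}\}$, and for $l\ge1$ let $\Phi_l$ be the indexed family of nonzero products $\vartheta_{l,i}\vartheta_{l-1,i'}$. Each $\Phi_l$ is a partition of unity on $[0,1]$ with bounded overlap. Thus $\sum_{\Phi_l}|\phi^\sharp|$ is $\mathcal O(\epsilon^{-2}4^l)$ on $(0,1)$ and $\mathcal O(\epsilon^{-1}2^l)$ at the endpoints, so its norm is $\mathcal O(\epsilon^{-3/2}4^l)$. For general $d$, take tensor products.

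Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. Put $\varphi_l:=\sum_{i}\varphi(2^{-l}i)\bigotimes_j\vartheta_{l,i_j}$, summing over $i\in\{0,\dots,2^l\}^d$, and $\varphi_{-1}:=0$. Then $\|\varphi-\varphi_J\|_\infty\lesssim2^{-J}$. Moreover, $\varphi_l-\varphi_{l-1}$ is a combination of $\Phi_l$ with coefficients $\mathcal O(2^{-l})$; for $l\ge1$ these are $\varphi(2^{-l}i)-\varphi(2^{1-l}i')$. Kantorovich duality gives \eqref{eq:multi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:invd}]
Let $A_1:=\epsilon^{-3/2}\sum_j\|\Delta_g^j\|$ and $A_2:=\epsilon^{-3d/2}\|\Delta_g^\ii\|$. Sum the absolute value of \eqref{eq:split} over $\phi\in\Phi_l$. In each coordinate the integrals $\int\phi_r\dd\mu$ sum to one, so the result is $\mathcal O(4^lA_1+4^{ld}A_2)$. By \eqref{eq:multi},
\[
W_1(g,g_0)\lesssim2^{-J}+2^JA_1+2^{(2d-1)J}A_2.
\]
Choose $2^{-J}\asymp A_1^{1/2}+A_2^{1/(2d)}$. If this quantity exceeds one the claim is trivial, and if it is zero we let $J\to\infty$.
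\end{proof}

\section{Proofs for Section~\ref{sec:rate}}

\subsection{The Hellinger rate}\label{app:hell}

We quote two results. First, the concave functions on $[0,1]$ whose absolute value and Lipschitz constant are bounded by a fixed number have sup-norm entropy $\mathcal O(u^{-1/2})$ at radius $u$~\cite{Br}. Second, consider the MLE $\widehat p$ over a class of densities containing the true density $p_0$. Let $\mathcal H(u,s)$ be the $L^2$ bracketing entropy, at size $u$, of $\{\sqrt p:H(p,p_0)\le4s\}$. Suppose that $\mathcal J(s)\ge s\vee\int_0^s\mathcal H(u,s)^{1/2}\dd u$ and that $\mathcal J(s)/s^2$ is nonincreasing. By \cite[Theorem~7.4 and Lemma~4.2]{vdG}, there is a universal $c$ such that $\sqrt ns_n^2\ge c\mathcal J(s_n)$ implies $\mathbb P\{H(\widehat p,p_0)>s\}\le ce^{-ns^2/c^2}$ for all $s\ge s_n$.

\begin{proof}[Proof of Theorem~\ref{thm:hell}]
By sufficiency we may work with the densities $p_g$. The function $\log p_g$ is $\epsilon$-Lipschitz and vanishes somewhere, so it is bounded by $\epsilon$. Since $p_g''\le\epsilon^2p_g$, the function $\log p_g(y)-\epsilon^2y^2/2$ is concave. We claim that, for $u\le s$,
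\begin{equation}\label{eq:entropy}
\mathcal H(u,s)\lesssim\Lambda^{1/4}(u\wedge1)^{-1/2}+\log(2s/u).
\end{equation}

Let $\epsilon\le1$. The class $\{\epsilon^{-1}\log p_g\}$ has sup-norm entropy $\mathcal O(t^{-1/2})$ at radius $t$. This gives brackets for $\sqrt{p_g}$ on $(0,1)$ of width $\mathcal O(\epsilon t)$, and so of $L^2(\mu)$ size $\mathcal O(\epsilon^{3/2}t)$. Take $t\asymp u\epsilon^{-3/2}$. Each endpoint has $\mu$-mass at least $1/3$, so the two endpoint values of $\sqrt{p_g}$ range over intervals of length $\mathcal O(s)$. Bracketing them costs $\mathcal O(\log(2s/u))$.

Let $\epsilon>1$; it suffices to consider $u\le1$. Split $[0,1]$ into $\lceil\epsilon\rceil$ equal intervals, and round the values of $\log p_g$ at their left endpoints to multiples of $u$. There are $\mathcal O(\epsilon/u)$ choices for the first value and $\mathcal O(1/u)$ for each later one. On each interval, after rescaling to unit length, the increment of $\log p_g$ has entropy $\mathcal O(u^{-1/2})$. Hence $\{\log p_g\}$ has sup-norm entropy $\mathcal O(\epsilon u^{-1/2})$, and we may take the centres in the class. A centre $\log p$ gives the bracket $[e^{-u/2}\sqrt p,e^{u/2}\sqrt p]$, of size $\mathcal O(u)$. This proves \eqref{eq:entropy}.

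We may therefore take $\mathcal J(s)=C\{\Lambda^{1/8}(s^{3/4}\vee s)+s\}$. Let $s_n^2$ be a large multiple of $\{1+(n\Lambda)^{1/5}\}/n$. If $s_n>1$, the theorem is trivial. Otherwise $\sqrt ns_n^2\ge c\mathcal J(s_n)$, and we integrate the tail bound.
\end{proof}

\subsection{The minimax risk}\label{app:minimax}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bounds.} In (i), use Corollary~\ref{cor:one}. In (ii), we may assume that $h:=(n\epsilon^{3d})^{-1/(5d)}\le1$. Choose $2^{-J}\asymp h$, and let $g_n^\star$ minimize
\[
\mathcal C(g):=\sum_{l=0}^J2^{-l}\sum_{\phi\in\Phi_l}\Bigl|\int\phi\dd g-\frac1n\sum_{i=1}^n\phi^\sharp(Y_i)\Bigr|
\]
over $\PP([0,1]^d)$. By \eqref{eq:multi} and the triangle inequality, $W_1(g_n^\star,g_0)\lesssim h+\mathcal C(g_0)$. The sample averages are unbiased and have variance $\mathcal O(\|\phi^\sharp\|^2/n)$. By Lemma~\ref{lem:test} and the Cauchy--Schwarz inequality, $\sum_{\Phi_l}\|\phi^\sharp\|\lesssim2^{ld/2}(\epsilon^{-3/2}4^l)^d$. Thus
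\[
\E\,\mathcal C(g_0)\lesssim\sum_{l\le J}2^{-l}(2^lh)^{5d/2}\lesssim h.
\]

\emph{Lower bounds.} Let $\epsilon>0$ be arbitrary, and put $w:=1/\lceil\max\{(n\Lambda^d)^{1/(5d)},\epsilon\}\rceil$. Split $[0,1]^d$ into cubes $\mathbf I=\prod_jI_j$ of side $w$. Write $\varrho_{\mathbf I}:=\bigotimes_j\varrho_{I_j}$ and $B_{\mathbf I}:=\bigotimes_jB_{I_j}$. For signs $\sigma=(\sigma_{\mathbf I})$, let $g_\sigma$ have Lebesgue density $1+\frac12\sum_{\mathbf I}\sigma_{\mathbf I}\varrho_{\mathbf I}$. Since
\[
\int_0^1k(y,\theta)\dd\theta\ge(1+\epsilon/2)(1-e^{-\epsilon})/\epsilon\ge\tfrac12,
\]
we have $p_{g_\sigma}\ge2^{-d-1}$. If $\sigma$ and $\sigma'$ differ in one sign, Lemma~\ref{lem:pert}(i) bounds the Kullback--Leibler divergence between the two samples by $\mathcal O(n(\Lambda w^5)^d)=\mathcal O(1)$.

The function $w\sum_{\mathbf I}(\sigma_{\mathbf I}-\sigma'_{\mathbf I})B_{\mathbf I}$ is $\mathcal O(1)$-Lipschitz, and $\int B_I\varrho_I\ge w^2\int(B_I')^2\gtrsim w$. Therefore $W_1(g_\sigma,g_{\sigma'})\gtrsim w^{d+1}\#\{\mathbf I:\sigma_{\mathbf I}\ne\sigma'_{\mathbf I}\}$. When neighbouring divergences are bounded, Assouad's lemma \cite[Theorem~2.12]{Ts} says that every estimator of $\sigma$ misses a fixed positive fraction of the signs in expectation, for some $\sigma$. Hence $R_n^*\gtrsim w$, which proves (ii).

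For $d=1$ we also have $R_n^*\gtrsim n^{-1/2}$. Indeed, the Bernoulli laws with means $\frac12\pm\frac14n^{-1/2}$ are at distance $\frac12n^{-1/2}$, and their samples have bounded divergence even without noise. Now let $h:=(n\Lambda)^{-1/5}$. If $\epsilon h\le1$, then $w\gtrsim\min(1,h)$. If $\epsilon h>1$, then $\epsilon>n$, so $h\le1/n\le n^{-1/2}$. This proves (i).

For (iii), pass to a subsequence on which $n\epsilon^{3d}$ is bounded. We have $\|p_{g_+}-p_{g_-}\|^2=4\|p_{\chi\nu}\|^{2d}\lesssim\epsilon^{3d}$, so the two samples have bounded divergence. The sum of the two error probabilities of any test then stays bounded away from zero. An estimator consistent at both distributions would contradict this.
\end{proof}

\subsection{Likelihood control of the interactions}\label{app:oracle}

Throughout this subsection $d\ge2$, $\epsilon\le\bar\epsilon$ and $n\epsilon^{3d}\ge1$. Put $N_3:=(n\epsilon^6)^{1/5}=\epsilon^{1/5}N_2$. All three quantities $N_1,N_2,N_3$ are at least $1$. We fix $K$ so large that \eqref{eq:H} implies $\epsilon^{1/30}L\to0$ for each of the finitely many factors $L$ in this subsection and the next. The exponents of these factors do not depend on $K$. Statements about auxiliary data-dependent measures are understood in outer probability.

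\paragraph{An orthonormal basis.} In $L^2(\mu)$, let $e_0:=1$, and let $e_1,e_2,e_3$ be the normalizations of
\[
\mathbf 1_{\{1\}}-\mathbf 1_{\{0\}},\qquad \mathbf 1_{(0,1)}-\mu((0,1)),\qquad (y-\tfrac12)\mathbf 1_{(0,1)}.
\]
Complete these to an orthonormal basis with the piecewise affine wavelets of Alpert~\cite{Al}, set to zero at $y=0,1$. Each dyadic interval $I=[x,x+2^{-l})$, $l\ge0$, carries two wavelets of level $l$,
\[
e(y)=\sqrt{(2+\epsilon)/\epsilon}\;2^{l/2}\psi(2^l(y-x)).
\]
Here $\psi$ is one of two fixed functions on $[0,1)$ that are affine on each half and orthogonal to affine functions. Because of this orthogonality, $\psi=\Psi''$ for a Lipschitz function $\Psi$ vanishing outside $(0,1)$. Put $\Psi_e(y):=\Psi(2^l(y-x))$, which vanishes outside the interior of $I$.

Let $\kappa_e(\theta):=\langle k(\cdot,\theta),e\rangle$. Uniformly in $\theta$,
\begin{equation}\label{eq:coef}
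\begin{gathered}
\kappa_{e_0}=1,\qquad \kappa_{e_1}(\theta)=\epsilon\{\theta-\tfrac12+\mathcal O(\epsilon)\},\qquad |\kappa_{e_2}|+|\kappa_{e_3}|\lesssim\epsilon^{3/2},\\
\kappa_e(\theta)=-\sqrt{2+\epsilon}\;\epsilon^{3/2}2^{-3l/2}\{\Psi_e(\theta)+\mathcal O(\epsilon2^{-l})\}\quad\text{for wavelets of level }l.
\end{gathered}
\end{equation}
The formula for $e_1$ is direct. The bounds for $e_2,e_3$ follow from $|k-1|\lesssim\epsilon$ and $\int|e_i|\dd\mu\lesssim\sqrt\epsilon$. The last line is \eqref{eq:green} with $U=\Psi_e$.

We use the tensor product basis of $L^2(\mu^{\otimes d})$. A \emph{block} $\BB$ is obtained by choosing, in each coordinate, either one of $e_0,\dots,e_3$ or all wavelets of one level. Its level $l$ is the sum of the chosen wavelet levels. A block has $\mathcal O(2^l)$ elements, and there are $\mathcal O((1+l)^d)$ blocks of level $l$. The interaction part of a density is its projection onto the blocks with at least two nonconstant factors.

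Call a block \emph{critical} if it has one wavelet factor, one factor $e_1$, and all other factors $e_0$. There are $\mathcal O(1)$ critical blocks at each level. Put $|v|_\BB:=\sqrt n\sum_{e\in\BB}|\langle v,e\rangle|$. For $v=p_g-p_{g'}$ with $g,g'$ probability measures, and any block of level $l$ with a wavelet factor, \eqref{eq:coef} gives
\begin{equation}\label{eq:block}
|v|_\BB\lesssim N^{5/2}2^{-3l/2},\qquad
N=\begin{cases}N_1&\text{if $\BB$ has only one nonconstant factor,}\\ N_2&\text{if $\BB$ is critical,}\\ N_3&\text{otherwise.}\end{cases}
\end{equation}
The expansion of $v$ therefore converges absolutely and uniformly. Its sum equals $v$ everywhere, because the piecewise affine projections of $k(\cdot,\theta)$ converge uniformly.

\paragraph{Bounds on the noise.} Let $\xi_e:=S_n(e)/\sqrt n$. At level $l$ we have $\E e(Y_1)^2\lesssim1$ and $\|e\|_\infty^2\lesssim\epsilon^{-d}2^l\le n^{1/3}2^l$. Bernstein's inequality gives, for $t\ge1$,
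\[
\mathbb P\bigl\{|\xi_e|>t(1+l)(1+2^{l/2}n^{-1/3})\bigr\}\le2e^{-ct(1+l)}.
\]
By a union bound, there is a random variable $\Xi$ with $\E\,\Xi\lesssim1$ such that $|\xi_e|\le\Xi(1+l)(1+2^{l/2}n^{-1/3})$ for all $e$.

Let $v$ be a sum of blocks of some $p_g-p_{g'}$, and suppose that the bound in \eqref{eq:block} holds at all levels $l\ge1$ with a common $N\in\{N_1,N_2,N_3\}$. Let $1\le J\lesssim\sqrt n$, and let $v_{>J}$ be the part of $v$ with $2^l>J$. Summing over levels gives
\begin{equation}\label{eq:tail}
|S_n(v_{>J})|\le\Xi LN^{5/2}J^{-3/2}.
\end{equation}
At most $LJ$ basis elements have $2^l\le J$, and they satisfy $|\xi_e|\le\Xi L$. Taking $J=N$ and using the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:noise}
|S_n(v)|\le\Xi L\bigl(\sqrt{nN}\,\|v\|+N\bigr).
\end{equation}
The same proof applies to the Rademacher symmetrization of $S_n$. For the interactions we need a bound with no logarithmic loss. Put $t_l:=\min(2^l/N_2,N_2/2^l)^{1/2}$.

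\begin{lemma}[Noise in the interactions]\label{lem:noise}
Assume \eqref{eq:H}. Let $v=p_g^\ii-p_{g'}^\ii$ for possibly data-dependent $g,g'$, and put $s:=\sqrt n\|v\|$.

(i) $|S_n(v)|\le\Op(1)(\sqrt{N_2}\,s+N_2)$.

(ii) Suppose that $s^2=\Op(N_2)$ and that, for every fixed $t>0$, the critical blocks with $t_l\ge t$ satisfy $\max_\BB|v|_\BB=o_p(N_2)$. Then $S_n(v)=o_p(N_2)$. This applies in particular if $s^2=o_p(N_2)$.
\end{lemma}

\begin{proof}
By \eqref{eq:noise} with $N=N_3$, the noncritical blocks contribute $o_p(1)(\sqrt{N_2}s+N_2)$. By \eqref{eq:tail}, the critical blocks with $2^l>\sqrt n$ contribute $o_p(1)$.

In the remaining blocks, $\E\xi_e^4\lesssim1+\|e\|_\infty^2/n\lesssim1$. Thus $\Xi_\BB:=(2^{-l}\sum_{e\in\BB}\xi_e^4)^{1/4}$ has bounded mean. By H\"older's inequality and the sequence bound $\|x\|_{4/3}^2\le\|x\|_1\|x\|_2$, the contribution of $\BB$ is at most
\begin{equation}\label{eq:holder}
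\Xi_\BB\,2^{l/4}(s|v|_\BB)^{1/2}.
\end{equation}
Since $|v|_\BB\lesssim\min(2^{l/2}s,\,N_2^{5/2}2^{-3l/2})$, this is at most a multiple of $\Xi_\BB t_l(\sqrt{N_2}s+N_2)$. Now $\sum_lt_l\lesssim1$, which proves (i).

For (ii), the blocks with $t_l<t$ satisfy $\E\sum\Xi_\BB t_l\lesssim t$. The number of other critical blocks is bounded for fixed $t$, and for each of them \eqref{eq:holder} is $o_p(N_2)$. Let $t\downarrow0$. The last assertion follows from $|v|_\BB\lesssim2^{l/2}s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
\emph{Step 1: localization.} All densities $p_g$ take values in $[e^{-d\epsilon},e^{d\epsilon}]$. On the corresponding range, the map $x\mapsto\log(1+x/p_{g_0}(y))$ is $\mathcal O(1)$-Lipschitz, and its difference from the identity is $\mathcal O(\epsilon)$-Lipschitz. By the contraction principle \cite[Theorem~4.12]{LT}, composing with $c$-Lipschitz maps that fix zero multiplies an expected Rademacher supremum by at most $2c$. Symmetrization and \eqref{eq:noise} with $N=N_1$ therefore give, with suprema over $\{g:n\|\Delta_g\|^2\le s^2\}$,
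\begin{align}
\E\sup|S_n(\log(p_g/p_{g_0}))|&\le L(\sqrt{N_1}s+N_1),\label{eq:c1}\\
\E\sup|S_n(\log(p_g/p_{g_0})-\Delta_g)|&\le\epsilon L(\sqrt{N_1}s+N_1).\label{eq:c2}
\end{align}
By Taylor's theorem, $\mathrm{KL}(p_{g_0}\|p_g)$ lies between $\frac12e^{-3d\epsilon}\|\Delta_g\|^2$ and $\frac12e^{3d\epsilon}\|\Delta_g\|^2$.

Suppose that $n\|\Delta_{\gh}\|^2>s^2$. By concavity, some $g$ on the segment from $g_0$ to $\gh$ has $n\|\Delta_g\|^2=s^2$ and $\ell_n(g)\ge\ell_n(g_0)$. Then the supremum in \eqref{eq:c1} is at least a multiple of $s^2$. Markov's inequality proves (i) when $s^2/N_1$ is a large power of $\log n$.

Assume \eqref{eq:H} from now on. Since $\epsilon LN_1=o(N_2)$, the Taylor bound, \eqref{eq:c2} and orthogonality give
\begin{equation}\label{eq:quad}
\ell_n(g)-\ell_n(g_0)=\sum_j\Gamma(\Delta_g^j)+\Gamma(\Delta_g^\ii)+o_p(N_2)
\end{equation}
uniformly over $n\|\Delta_g\|^2\le LN_1$.

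\emph{Step 2: truncation of the fitted marginals.} Let $\tau:=\epsilon^{4/5}N_1^{-2}$. We work on the event in (i), where $\|\Delta_{\gh}^j\|\le L\epsilon^{3/2}N_1^{-2}\le\tau$ for large $n$. Fix $j$, and put $u:=(\Delta_{\gh}^j-\tau)_+$ and $\bar u:=\int u\dd\mu\le\tau$. Proposition~\ref{prop:replace}(i) gives $\tilde g^j\in\PP([0,1])$ with
\[
\widetilde\Delta^j:=p_{\tilde g^j}-p_{g_0^j}=\min(\Delta_{\gh}^j,\tau)+\bar u\le2\tau.
\]
This function has mean zero, and centring decreases the norm. Hence
\[
\|\widetilde\Delta^j\|^2\le\|\min(\Delta_{\gh}^j,\tau)\|^2\le\|\Delta_{\gh}^j\|^2-2\tau\bar u,
\]
so that $\Gamma(\widetilde\Delta^j)-\Gamma(\Delta_{\gh}^j)\ge n\tau\bar u-S_n(u)$.

To bound $S_n(u)$, split the expansion of $u$ at $J:=\epsilon^{-1/3}N_1$. The function $u-\bar u$ is a difference of two mixture densities, so \eqref{eq:tail} applies to the high levels. The one-dimensional basis elements with $2^l\le J$ satisfy $\sum|e|\lesssim\sqrt{J/\epsilon}$ pointwise. Since $u\ge0$, they satisfy $\sum|\langle u,e\rangle|\lesssim\sqrt{J/\epsilon}\,\bar u$. Therefore
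\[
|S_n(u)|\le\Xi L\bigl(\sqrt{nJ/\epsilon}\;\bar u+N_1^{5/2}J^{-3/2}\bigr)=\Xi L\bigl(\epsilon^{1/30}n\tau\bar u+\epsilon^{1/10}N_2\bigr).
\]
With probability tending to one, $\Xi L\epsilon^{1/30}\le1$. We conclude that
\begin{equation}\label{eq:marg}
\Gamma(\widetilde\Delta^j)\ge\Gamma(\Delta_{\gh}^j)-o_p(N_2).
\end{equation}

\emph{Step 3: comparison.} Apply Proposition~\ref{prop:replace}(ii) to $g^*$ and the marginals $\tilde g^j$, with $2\tau$ in place of $\tau$. We obtain $\tilde g$ such that $v:=\Delta_{\tilde g}^\ii-\Delta_{g^*}$ satisfies
\[
n\|v\|^2\lesssim n\epsilon^2\tau^2=\epsilon^{1/5}N_2.
\]
Here we used $\Delta_{g^*}=\Delta_{g^*}^\ii$. Lemma~\ref{lem:noise}(ii) and the Cauchy--Schwarz inequality give $\Gamma(\Delta_{\tilde g}^\ii)=\Gamma(\Delta_{g^*})+o_p(N_2)$.

With probability tending to one, \eqref{eq:quad} applies to both $\gh$ and $\tilde g$. Combining $\ell_n(\gh)\ge\ell_n(\tilde g)$ with \eqref{eq:marg} proves the inequality in (ii). For $g^*=g_0$ it reads $\frac n2\|\Delta_{\gh}^\ii\|^2\le S_n(\Delta_{\gh}^\ii)+o_p(N_2)$. Lemma~\ref{lem:noise}(i) then gives $n\|\Delta_{\gh}^\ii\|^2=\Op(N_2)$.
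\end{proof}

\subsection{Inconsistency of the NPMLE}\label{app:fail}

We construct $g_0$ so that $\theta_2$ is deterministic wherever the law of $\theta_1$ is continuous, and random only at the atoms of $\theta_1$. An accurate estimate of $g_0$ then cannot fit the noise in the regression of $\theta_2$ on $\theta_1$, whereas a statistically close competitor can. The remaining coordinates serve to hide the difference between the two in the interaction of order $d$.

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Pass to a subsequence on which $n\epsilon^{3d}\le C_0N_2$ for a constant $C_0$. Then \eqref{eq:H} holds for large $n$. Suppose that $\gh$ is uniformly consistent or, if $d=2$, only that it is consistent at every fixed distribution. By Theorem~\ref{thm:minimax}(iii), $n\epsilon^{3d}\to\infty$. Hence Proposition~\ref{prop:oracle} applies, and $N_2\ge\epsilon^{-1/5}\to\infty$.

\emph{Step 1: the true distribution.} Let $M$ be a large power of two, fixed in Step~2, and put $\varsigma(x):=\operatorname{sign}\cos(2\pi Mx)$. Partition $[0,1]$ into dyadic \emph{cells} of length $\lambda$, where
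\[
\lambda=1/(4M)\quad\text{if }d=2,\qquad \lambda\asymp\epsilon^{-1/8}/N_2\quad\text{if }d\ge3.
\]
In both cases $\lambda N_2\to\infty$. For $d\ge3$ we have $\lambda\lesssim\epsilon^{3/40}\to0$. So for large $n$, $\varsigma$ takes a constant value $\varsigma_P$ on the interior of each cell $P$.

For $z=(z_3,\dots,z_d)\in\{0,\frac12,1\}^{d-2}$, fix disjoint closed dyadic intervals $E_z\subset(0,\frac12)$. When $d=2$ there is a single, empty, label $z$. The \emph{slot} $(P,z)$ is the affine copy of $E_z\cup(1-E_z)$ in $P$. Its type is
\[
T:=\varsigma_P\prod_{r\ge3}\chi(z_r)\in\{-1,1\}.
\]
If $T=-1$, call the slot \emph{diffuse} and let $\alpha_{P,z}$ be the uniform law on it. If $T=1$, let $\alpha_{P,z}$ be the uniform law on its four endpoints. In either case the mean of $\alpha_{P,z}$ is the centre of $P$.

Draw a uniformly random cell $P$ and, independently, $(\theta_2,z)\sim\nu^{\otimes(d-1)}$, with $\nu$ as in \eqref{eq:nu}. Then draw $\theta_1\sim\alpha_{P,z}$. Let $\bar g$ be the law of $(\theta_1,\theta_2,z)$, and define
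\[
g_0:=\{1+T\chi(\theta_2)\}\,\bar g.
\]
Under $\bar g$, the coordinate $\theta_2$ is independent of the others, and both $T$ and $\chi(\theta_2)$ have mean zero. Thus $g_0$ is a probability measure with the same marginals as $\bar g$.

With $\omega_z:=\lambda\sum_P\varsigma_P\alpha_{P,z}$, we have
\[
g_0-\bar g=\sum_z(\chi\nu)^{\otimes(d-2)}(\{z\})\;\omega_z\otimes\chi\nu\otimes\delta_z.
\]
Let $\omega:=\varsigma\cdot\mathrm{Leb}$. Lemma~\ref{lem:pert}(ii) gives $\|p_\omega\|\lesssim\epsilon^{3/2}M^{-2}$ and $\|p_{\omega_z-\omega}\|\lesssim\epsilon^{3/2}\lambda^2$. Replacing each $\omega_z$ by $\omega$ in the last display produces $\omega\otimes(\chi\nu)^{\otimes(d-1)}$. Therefore, for either choice of $\lambda$,
\begin{equation}\label{eq:close}
n\|\Delta_{\bar g}\|^2\lesssim n\epsilon^{3d}M^{-4}+n\epsilon^6\lambda^4\lesssim(C_0M^{-4}+\epsilon^{1/2})N_2.
\end{equation}
The implied constants here and in Step~2 do not depend on $M$.

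\emph{Step 2: a competitor that fits the noise.} Let $w\asymp1/N_2$ be a power of two, and let $\mathcal I$ be the set of dyadic intervals of length $w$ contained in diffuse slots. For each $z$, half of the slots $(P,z)$ are diffuse. Since $w/\lambda\to0$, we get $\#\mathcal I\asymp N_2$. For $\eta\in(0,1)$ and signs $\sigma_I$, set
\[
g^*:=\Bigl\{1+\eta(2\theta_2-1)\sum_{I\in\mathcal I}\sigma_I\varrho_I(\theta_1)\Bigr\}\,\bar g.
\]
Under $\bar g$, the coordinate $\theta_1$ has a constant density $c_I\asymp1$ on $I\in\mathcal I$, and $z$ takes a single value $z^I$ there. Since $\int\varrho_I=0$ and $\int(2\theta_2-1)\dd\nu=0$, the measure $g^*$ is a probability measure with the same marginals as $g_0$. Moreover, $\Delta_{g^*}=\Delta_{\bar g}+\eta\sum_I\sigma_Iq_I$, where
\[
q_I(y):=\tfrac14c_I\,p_{\varrho_I}(y_1)\{k(y_2,1)-k(y_2,0)\}\prod_{r\ge3}k(y_r,z_r^I).
\]
By Lemma~\ref{lem:pert}(i), the $q_I$ are uniformly bounded, have disjoint supports of probability $\mathcal O(\epsilon w)$, and satisfy $n\|q_I\|^2\asymp n\epsilon^5w^5\asymp1$. Consequently $\E S_n(q_I)^2\asymp1$ and $\E S_n(q_I)^4\lesssim1$. H\"older's inequality then gives $\E|S_n(q_I)|\gtrsim1$.

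The sum $\Sigma:=\sum_I|S_n(q_I)|$ thus has $\E\Sigma\gtrsim N_2$ and $\E\Sigma^2\lesssim N_2^2$. By the Paley--Zygmund inequality, $\mathbb P(\Sigma\ge c_1N_2)\ge c_1$ for some $c_1>0$. Choose $\sigma_I$ to be the sign of $S_n(q_I)$. Then $n\|\Delta_{g^*}\|^2=\Op(N_2)$ and
\[
\Gamma(\Delta_{g^*})\ge\eta\Sigma-C\eta^2N_2-n\|\Delta_{\bar g}\|^2+S_n(\Delta_{\bar g}).
\]
The last term is $\Op(\sqrt{N_2})$ by \eqref{eq:close}. Fix first $\eta$ small and then $M$ large. By \eqref{eq:close} and Proposition~\ref{prop:oracle}(ii), there is $c_2>0$ such that
\begin{equation}\label{eq:gain}
\liminf_n\mathbb P\bigl\{\Gamma(\Delta_{\gh}^\ii)\ge c_2N_2\bigr\}\ge c_1.
\end{equation}
We now show that $W_1(\gh,g_0)=o_p(1)$ contradicts \eqref{eq:gain}.

\emph{Step 3: a consistent fit is nearly deterministic on the diffuse slots.} Let $\mathcal D$ be the union of the diffuse slots. Put $\zeta_2:=\frac12$. For $r\ge3$, choose a smooth $\lambda$-periodic function $\zeta_r$ with values in $[0,1]$ that equals $z_r$ on every slot $(P,z)$, with $|\zeta_r'|\lesssim\lambda^{-1}$ and $|\zeta_r''|\lesssim\lambda^{-2}$. Under $g_0$ we have $\theta_r=\zeta_r(\theta_1)$ for $r\ge3$, and also for $r=2$ when $\theta_1\in\mathcal D$. We claim that
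\begin{equation}\label{eq:pin}
\int_{\{\theta_1\in\mathcal D\}}|\theta_r-\zeta_r(\theta_1)|\dd\gh=o_p(1),\qquad r=2,\dots,d.
\end{equation}

For $r\ge3$, expand $(\theta_r-\zeta_r(\theta_1))^2$ and apply Lemma~\ref{lem:test}(i) to the three terms. We have $\|\phi^\sharp\|\lesssim\epsilon^{-3/2}\lambda^{-2}$ when $\phi$ is $\zeta_r$, $\zeta_r^2$ or $x\mapsto x^2$, and $\|\phi^\sharp\|\lesssim\epsilon^{-1}$ when $\phi(x)=x$. By Proposition~\ref{prop:oracle},
\begin{align*}
\int(\theta_r-\zeta_r(\theta_1))^2\dd\gh&\lesssim\lambda^{-2}\bigl(\epsilon^{-3/2}\|\Delta_{\gh}\|+\epsilon^{-5/2}\|\Delta_{\gh}^\ii\|\bigr)\\
&=\Op\bigl(\lambda^{-2}(LN_1^{-2}+N_2^{-2})\bigr)=o_p(1).
\end{align*}

For $r=2$, consider $\varphi(\theta):=1-\varsigma(\theta_1)\prod_{r\ge2}\chi(\theta_r)$. It takes values in $[0,2]$, vanishes $g_0$-almost everywhere, and is $\mathcal O(1)$-Lipschitz between the jumps of $\varsigma$. Each cell has $g_0^1$-mass $\lambda$, and the slots stay at distance $\gtrsim\lambda$ from the cell boundaries. So for every $t>0$, the $t$-neighbourhood of the jumps has $g_0^1$-mass $\mathcal O(Mt)$. An optimal coupling gives
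\[
\int\varphi\dd\gh\lesssim Mt+(1+1/t)W_1(\gh,g_0).
\]
Hence $\int\varphi\dd\gh=o_p(1)$. For $\theta_1\in\mathcal D$ we have $\varsigma(\theta_1)\prod_{r\ge3}\chi(\zeta_r(\theta_1))=-1$, and so
\[
8(\theta_2-\tfrac12)^2=1+\chi(\theta_2)\le\varphi(\theta)+C\sum_{r\ge3}|\theta_r-\zeta_r(\theta_1)|.
\]
This proves \eqref{eq:pin}.

\emph{Step 4: a consistent fit has no gain.} Theorem~\ref{thm:invd} in dimension one and Proposition~\ref{prop:oracle}(i) give
\begin{equation}\label{eq:margW}
W_1(\gh^{\,j},g_0^j)=\Op(L/N_1)=o_p(1/N_2).
\end{equation}
Fix $t>0$ and consider a critical block $\BB$ with $t_l\ge t$, so that $2^l$ is of order $N_2$. Let its wavelet factor be in coordinate $j$ and its factor $e_1$ in coordinate $r$. By \eqref{eq:coef},
\begin{equation}\label{eq:last}
|\Delta_{\gh}|_\BB\lesssim N_2^{5/2}2^{-3l/2}\Bigl\{\epsilon+\sum_e\Bigl|\int\Psi_e(\theta_j)(\theta_r-\tfrac12)\dd(\gh-g_0)\Bigr|\Bigr\},
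\end{equation}
where $e$ ranges over the one-dimensional wavelets of level $l$. Over any set of such wavelets, $\sum|\Psi_e|$ and $\sum\pm\Psi_e$ are bounded and $\mathcal O(2^l)$-Lipschitz. Since $\lambda N_2\to\infty$, the point $\frac12$ and all slot endpoints are multiples of $2^{-l}$ for large $n$. We split the sum in \eqref{eq:last} into two parts.

First take the terms for which $j=1$ and the interval of $e$ lies in $\mathcal D$. By \eqref{eq:pin}, replacing $\theta_r$ by $\zeta_r(\theta_1)$ changes their sum by $o_p(1)$. The function $\zeta_r$ is constant on each such interval. What remains is therefore at most
\[
\sum_e\Bigl|\int\Psi_e\dd(\gh^{\,1}-g_0^1)\Bigr|\lesssim2^lW_1(\gh^{\,1},g_0^1).
\]
In every other term, $\Psi_e$ vanishes $g_0^j$-almost everywhere. The sum of these terms is at most
\[
\int\sum_e|\Psi_e|\dd(\gh^{\,j}-g_0^j)\lesssim2^lW_1(\gh^{\,j},g_0^j).
\]
Both bounds are $o_p(1)$ by \eqref{eq:margW}. Hence $|\Delta_{\gh}|_\BB=o_p(N_2)$ for each of the boundedly many blocks under consideration. Lemma~\ref{lem:noise}(ii) now gives
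\[
\Gamma(\Delta_{\gh}^\ii)\le S_n(\Delta_{\gh}^\ii)=o_p(N_2),
\]
which contradicts \eqref{eq:gain}. For $d=2$, the distribution $g_0$ depends only on $M$, so only consistency at fixed distributions was used.
\end{proof}

\end{document}
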